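\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Pois}{\operatorname{Pois}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Ihat}{\widehat I_{n,k}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

\title{A Uniform Bias Law for KSG Mutual-Information Estimation\\on General Nearly Deterministic Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotic error of the Kraskov--St\"ogbauer--Grassberger (KSG) estimator on channels $Y=\Phi(X)+\sigma Z$ from $\R^p$ to $\R^q$, $q\le p$. Gorle and Weissman identified this error for a linear Gaussian channel with a fixed neighbor index $k$, when $ne^{-I}$ has a finite positive limit. We prove that the error is approximated in mean by an explicit Poisson functional $B_k(u)$ of $u=ne^{-pI/q}$, uniformly over all noise levels $0<\sigma\le1$ and all $k=o(n)$. For fixed $k$ the approximation holds in mean square. The map may be nonlinear and many-to-one, the noise may depend on the source, and the densities need no smoothness. In particular, KSG is consistent when $u/k\to\infty$, and its error diverges when $u/k\to0$. For the Gaussian channel we also bound the finite-sample accuracy of the law. When $p\ge3$, the worst-case root-mean-square distance from the predicted bias has exact order $n^{-1/p}$. Finally, we find the large-$u$ asymptotics of the Gaussian bias curve and show that it changes sign for every $p$ and $k$.
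\end{abstract}

\section{Introduction}

We consider estimating the mutual information $I$ between a random vector and a slightly perturbed function of it. The joint law then lies in a thin layer around a graph, and a nearest-neighbor ball may be much narrower than this layer, much wider, or of similar size. We ask whether one formula describes the estimation error in all of these cases, and how it depends on the source, the noise, and the function.

The KSG estimator \cite{ksg} is well understood for a fixed smooth density \cite{gov,zl}. A variant with growing $k$ has been studied for fixed laws with discrete components \cite{gkov}. These analyses give no control that is uniform in the noise level. Indeed, \cite{gvg} shows that KSG needs at least of order $e^I$ observations.

The closest work is that of Gorle and Weissman \cite{gw}. For an isotropic Gaussian channel with fixed $p$ and $k$, their Theorem~4.1 states that
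\[
\Ihat-I\longrightarrow B_{p,k}(u)\ \text{ in }L^2
\qquad\text{if } ne^{-I}\to u\in(0,\infty),
\]
where $B_{p,k}$ is defined by a marked Poisson process. No rate is given. They leave open the extension to other source and noise laws, and consistency along sequences with $ne^{-I}\to\infty$. They also observe numerically that $B_{4,5}$ becomes positive for large $u$.

Our main result, Theorem~\ref{thm:main}, settles both open questions. For $Y=\Phi(X)+\sigma Z$ and any $k_n=o(n)$,
\[
\sup_{0<\sigma\le1}\ \max_{k\le k_n}\
\E\bigl|\Ihat-I-B_k(ne^{-pI/q})\bigr|\longrightarrow0 .
\]
The densities need only satisfy logarithmic moment conditions. The curve $B_k$ depends on the channel and equals $B_{p,k}$ in the Gaussian case. The transition occurs at $n\asymp ke^{pI/q}$, which is far above $e^I$ when the output has fewer coordinates than the input.

We then return to the Gaussian channel. There we prove that $B_{p,k}(u)\sim c_{p,k}u^{-1/p}$ for $p\ge2$ and $B_{1,k}(u)\sim\pi k(\log u)^2/(12u)$, with $c_{p,k}>0$ explicit. We also bound the gap between the finite-sample bias and $B_{p,k}(u)$. For $p\ge3$ and large $u$, we compute the leading term of that gap, which shows that the bound is sharp there.

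Several ingredients come from earlier work. Local Poisson approximation of neighbor statistics is classical \cite{py}. From \cite{gw} we take the form of the critical count law, a reflection symmetry, and a distribution-free variance bound. That a logarithmic moment can replace smoothness is known for the Kozachenko--Leonenko entropy estimator at a fixed density \cite{dg}. The local Taylor expansion behind $c_{p,k}$ parallels the bias expansions for that estimator in \cite{df,bsy}. Our proofs rest on a score tail bound that is uniform in $(n,k,\sigma)$ and, in the Gaussian case, on an exact formula for the mean score.

Section~\ref{sec:model} sets out the model. Sections~\ref{sec:counts} and~\ref{sec:bias} establish the count limits and the uniform law. Section~\ref{sec:large} treats the Gaussian curve at large $u$, and Section~\ref{sec:rate} its finite-sample accuracy. Appendices~\ref{app:tails}--\ref{app:compare} contain the supporting estimates.

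\section{Channel, estimator, and neighborhood scale}\label{sec:model}

We write $|\cdot|$ for the max norm, $\|\cdot\|$ for the Euclidean norm, $h$ for differential entropy, and $\psi$ for the digamma function. Logarithms are natural.

\subsection{The channel}

Fix $1\le q\le p$, a Borel map $\Phi:\R^p\to\R^q$, and a random pair $(X,Z)\in\R^p\times\R^q$. Put $Y_\sigma=\Phi(X)+\sigma Z$. We assume the following throughout.
\begin{enumerate}
\item[(A1)] The pairs $(X,Z)$ and $(\Phi(X),Z)$ have Lebesgue densities $g$ and $g_0$.
\item[(A2)] There is a measurable $L\ge0$ such that, almost surely, $\Phi$ is differentiable at $X$ and $|\Phi(X+s)-\Phi(X)|\le L(X)|s|$ for all $|s|\le1$.
\item[(A3)] The variable
\[
H=\log\bigl\{e+|X|+|Z|+|\Phi(X)|+L(X)+g(X,Z)+g_0(\Phi(X),Z)\bigr\}
\]
has finite mean.
\item[(A4)] Almost surely, every coordinate $\Phi_i$ whose gradient at $X$ is a signed standard basis vector is affine near $X$.
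\end{enumerate}
For $\Phi(x)=x$, these conditions say only that $(X,Z)$ has a density, finite entropy, and a finite logarithmic moment. Condition (A4) resolves ties between the two marginal distances when the noise is negligible. It holds whenever $\Phi$ is real-analytic on an open set of full probability, because a nonzero analytic function on a connected open set has a null zero set.

Let $f$ be the density of $X$. For $0\le\sigma\le1$, the density of $Y_\sigma$ is $f_\sigma(y)=\int g_0(y-\sigma z,z)\dd z$. For $\sigma>0$,
\begin{equation}\label{eq:I}
I=I(X;Y_\sigma)=h(Y_\sigma)-h(Z\mid X)-q\log\sigma .
\end{equation}
These entropies are finite by Lemma~\ref{lem:tails}.

\subsection{The estimator and its ball masses}

Draw $n>k$ independent copies of $(X,Z)$ and form the outputs at a noise level $\sigma\in(0,1]$. For a query $i$, let $d^x_j=|X_j-X_i|$ and $d^y_j=|Y_j-Y_i|$ for $j\ne i$. Let $\eps$ be the $k$th smallest value of $d^x_j\vee d^y_j$. Set $N_{x,i}=\#\{j\ne i:d^x_j<\eps\}$, and define $N_{y,i}$ likewise. As in \cite{ksg,gw},
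\begin{equation}\label{eq:ksg}
\Ihat=\psi(k)+\psi(n)-\frac1n\sum_{i=1}^n\{\psi(N_{x,i}+1)+\psi(N_{y,i}+1)\}.
\end{equation}
By \cite[Theorem~C.3]{gw}, for every sampling density on $\R^p\times\R^p$,
\begin{equation}\label{eq:var}
\Var(\Ihat)\le C_{p,k}(1+\log n)^2/n .
\end{equation}
This extends to $q<p$. Append $p-q$ independent uniform $[0,\epsilon]$ coordinates to each output. The estimator is bounded for fixed $n$, and it is unchanged once $\epsilon$ is below all output distances. Now let $\epsilon\downarrow0$.

We take the first observation as the query, call it $(X,Z)$, and drop its index. Conditionally on the query, define for one competitor
\[
F_x(r)=\Pp(d^x<r),\qquad Q(r)=\Pp(d^x\vee d^y<r),\qquad Q_x(r)=\Pp(d^y<d^x<r).
\]
Define $F_y$ and $Q_y$ symmetrically, so that $Q=Q_x+Q_y$. Let $J$ indicate that the $k$th neighbor has $d^x>d^y$. We use two standard facts about order statistics. First, $U=Q(\eps)$ is $\operatorname{Beta}(k,n-k)$ and independent of the query. Second, given the query, $\eps$, and $J$,
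\begin{equation}\label{eq:decomp}
N_x=k-J+P_x,\qquad N_y=k-1+J+P_y,\qquad
P_x\sim\Bin\Bigl(n-1-k,\frac{F_x(\eps)-U}{1-U}\Bigr),
\end{equation}
and $P_y$ has the analogous law.

\subsection{The scale of a neighborhood}

A joint ball of radius $r$ restricts the source to width $r$ and the noise to width about $r/\sigma$. Its mass must be about $k/n$. We therefore define $r_*$ by
\begin{equation}\label{eq:scale}
r_*^p\min\{1,r_*/\sigma\}^q=k/n,
\qquad\text{and put}\qquad \gamma=\sigma/r_*,\quad w=n\sigma^p/k .
\end{equation}
Then $r_*^{p+q}\le k/n$, and
\begin{equation}\label{eq:gamma}
w=\gamma^p\max\{1,\gamma\}^q,\qquad nr_*^p=k\max\{1,\gamma\}^q .
\end{equation}
The resolution parameter and an associated constant are
\[
u=ne^{-pI/q},\qquad c_*=\exp\bigl[\tfrac pq\{h(Y_0)-h(Z\mid X)\}\bigr].
\]
By \eqref{eq:I},
\begin{equation}\label{eq:uw}
c_*u/k=w\exp\bigl[\tfrac pq\{h(Y_0)-h(Y_\sigma)\}\bigr].
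\end{equation}

Call a sequence of triples $(n,k,\sigma)$ \emph{admissible} if $k/n\to0$ and
\[
k\to k_0\in\{1,2,\ldots,\infty\},\qquad w\to w_0\in[0,\infty],\qquad \sigma\to\sigma_0\in[0,1].
\]
Along such a sequence $r_*\to0$, and $\gamma$ has a limit $\gamma_0\in[0,\infty]$ determined by $w_0$. If $w_0<\infty$, then $\sigma_0=0$. Every sequence with $k/n\to0$ has an admissible subsequence.

\section{Limits of the Neighborhood Counts}\label{sec:counts}

\subsection{The critical Poisson model}

Fix $k$ and $u$, and put $v=c_*u$. Given $(X,Z)$, take a Poisson process of points $(s,z)\in\R^p\times\R^q$ with intensity $v\,g(X,z)\dd s\dd z$. Assign to each point the distances
\[
d^x=|s|,\qquad d^y=|D\Phi(X)s+z-Z|.
\]
Let $\Lambda(\rho)$ be the mean number of points with $d^x\vee d^y<\rho$. Let $R$ be the $k$th smallest joint distance, and let $J$ indicate that $d^x>d^y$ at that point. Then $G=\Lambda(R)$ is $\operatorname{Gamma}(k,1)$ and independent of $(X,Z)$. Given these variables, set
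\[
M_x=k-J+\Pois\{vf(X)(2R)^p-G\},
\]
and, if $q=p$,
\[
M_y=k-1+J+\Pois\{vf_0(\Phi(X))(2R)^p-G\}.
\]
The density $f_0$ accounts for all preimages of the query's output, including distant ones. If $q<p$, the output count diverges and only its normalized size matters. We define
\begin{equation}\label{eq:B}
B_k(u)=
\begin{cases}
\log u+\psi(k)-\E[\psi(M_x+1)+\psi(M_y+1)],&q=p,\\[2pt]
h(Z\mid X)+\psi(k)-\E[\psi(M_x+1)+q\log(2R)],&q<p.
\end{cases}
\end{equation}
The proofs below show that the Poisson means are nonnegative and the expectations finite.

\subsection{Limits in every regime}

For an admissible sequence with $\gamma_0<\infty$, put
\[
\lambda(t)=\max\{1,\gamma_0\}^q\iint g(X,z)\,
\ind\{|s|\vee|D\Phi(X)s+\gamma_0(z-Z)|<t\}\dd s\dd z .
\]
For $\gamma_0=\infty$, put $\lambda(t)=g(X,Z)(2t)^{p+q}$. Lemma~\ref{lem:masses} shows that $\lambda$ is the limit of $(n/k)Q(r_*t)$ and that its inverse is defined on $(0,\infty)$. When $\gamma_0<\infty$, it also gives a limit $\lambda_x$ for $(n/k)Q_x(r_*t)$.

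If $k_0<\infty$, let $T=\lambda^{-1}(G/k_0)$, where $G\sim\operatorname{Gamma}(k_0,1)$ is independent of the query. If $k_0=\infty$, let $T=\lambda^{-1}(1)$. By \eqref{eq:gamma}, $nr_*^p\to m_x:=k_0\max\{1,\gamma_0\}^q$. Likewise $nr_*^q\to m_y$, which is $m_x$ if $q=p$ and infinite otherwise. The normalized scores are
\[
S^x=\psi(N_x+1)-\log(nr_*^p),\qquad S^y=\psi(N_y+1)-\log(nr_*^q).
\]

\begin{proposition}[Count limits]\label{prop:counts}
The following hold along any admissible sequence.
\begin{enumerate}
\item[(a)] If $m_x=\infty$, then $S^x\Rightarrow\log\{f(X)(2T)^p\}$. If $m_y=\infty$, then $S^y\Rightarrow\log\{f_{\sigma_0}(Y_{\sigma_0})(2T)^q\}$. If $k_0=\infty$, both limits hold in probability.
\item[(b)] If $m_x<\infty$, then $N_x\Rightarrow k_0-J+\Pois\{m_xf(X)(2T)^p-G\}$. Here, given $(X,Z,T)$, the variable $J$ is Bernoulli with mean $(\mathrm d\lambda_x/\mathrm d\lambda)(T)$ and is independent of the Poisson variable. If $m_y<\infty$, then also $N_y\Rightarrow k_0-1+J+\Pois\{m_yf_0(Y_0)(2T)^p-G\}$.
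\end{enumerate}
\end{proposition}

\begin{proof}
It suffices to prove the claims along a further subsequence of any subsequence. We may thus assume that the limits in Lemma~\ref{lem:masses} hold almost surely for all rational $t$. The functions are monotone and their limits continuous, so the convergence is locally uniform in $t$. Condition on a query for which this holds.

Let $T_n=\eps/r_*$. Then $(n/k)Q(r_*T_n)=nU/k$. This variable converges in law to $G/k_0$ if $k_0<\infty$, and to one otherwise. Hence $T_n\Rightarrow T\in(0,\infty)$.

Suppose $m_x=\infty$. Chebyshev's inequality gives
\[
\#\{j:d_j^x<r_*t\}/(nr_*^p)\longrightarrow f(X)(2t)^p
\]
in probability, and monotonicity makes this locally uniform in $t$. Evaluate at $T_n$ and use $\psi(m)-\log m\to0$. The same argument applies to the output. When $k_0=\infty$, the limits are functions of the query, so the convergence is in probability. This proves (a).

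Suppose $m_x<\infty$. Then $\gamma_0<\infty$ and $k=k_0$ eventually. We have
\[
\Pp(T_n\in\mathrm dt,\ J=1)=(n-1)\,\Pp\{\Bin(n-2,Q(r_*t))=k-1\}\dd Q_x(r_*t).
\]
This measure converges vaguely to $k\,\Pp\{\Pois(k\lambda(t))=k-1\}\dd\lambda_x(t)$. Since $T_n\Rightarrow T$, the pair $(T_n,J)$ has the stated limit. The binomial means in \eqref{eq:decomp}, as functions of $T_n$, converge locally uniformly to the stated Poisson means. This proves (b).
\end{proof}

\section{Uniform Estimator Bias}\label{sec:bias}

\begin{theorem}[Uniform bias law]\label{thm:main}
Assume \textup{(A1)--(A4)}, and let $u=ne^{-pI/q}$.
\begin{enumerate}
\item[(a)] For every sequence of positive integers $k_n=o(n)$,
\[
\sup_{0<\sigma\le1}\ \max_{1\le k\le k_n}\ \E\bigl|\Ihat-I-B_k(u)\bigr|\longrightarrow0 .
\]
The same holds for the mean-squared difference if $k_n$ is bounded or if $\E H^2<\infty$.
\item[(b)] Each $B_k$ is continuous. The difference $B_k(u)-\frac qp\log\min\{1,u/k\}$ is bounded over all $k$ and $u$, and $B_k(u)\to0$ as $u/k\to\infty$, uniformly in $k$.
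\end{enumerate}
\end{theorem}

\begin{proof}
The idea is to recenter the error so that it has a finite limit at every point of a compact parameter space. Let $S_i=S_i^x+S_i^y$ be the normalized score of observation $i$. From \eqref{eq:I}, \eqref{eq:ksg}, and \eqref{eq:gamma},
\begin{equation}\label{eq:center}
\begin{split}
\mathcal D&:=\Ihat-I-\tfrac qp\log\min\{1,w\}\\
&=\{\psi(k)-\log k\}+\{\psi(n)-\log n\}-h(Y_\sigma)+h(Z\mid X)-\frac1n\sum_{i=1}^nS_i .
\end{split}
\end{equation}

\noindent\emph{Admissible sequences.}
By Lemma~\ref{lem:tails}, $S^x$ and $S^y$ are uniformly integrable over all triples $(n,k,\sigma)$. So are their squares if $\E H^2<\infty$. By Lemma~\ref{lem:masses}, $h(Y_\sigma)\to h(Y_{\sigma_0})$.

If $k_0<\infty$, Proposition~\ref{prop:counts} shows that $\E\mathcal D$ converges, and \eqref{eq:var} gives convergence of $\mathcal D$ in $L^2$. If $k_0=\infty$, the proposition gives a function $s$ with $S_1\to s(X_1,Z_1)$ in $L^m$. Here $m=1$ in general, and $m=2$ if $\E H^2<\infty$. By exchangeability,
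\[
\Bigl\|\frac1n\sum_i\{S_i-s(X_i,Z_i)\}\Bigr\|_{L^m}\le\|S_1-s(X_1,Z_1)\|_{L^m}\longrightarrow0,
\]
and the law of large numbers applies to $s(X_i,Z_i)$. In both cases $\mathcal D$ converges to a finite constant determined by $(k_0,w_0,\sigma_0)$.

If $w_0=\infty$, then $m_x=m_y=\infty$, and $g(X,Z)(2T)^{p+q}$ equals $G/k_0$, or one if $k_0=\infty$. Since $\E\log G=\psi(k_0)$,
\[
\E S_1-\{\psi(k)-\log k\}\longrightarrow-h(X)-h(Y_{\sigma_0})+h(X,Z).
\]
The limit of \eqref{eq:center} is then zero for every $\sigma_0$. If $w_0<\infty$, then $\sigma_0=0$. We may therefore write the limit as $\beta(k_0,w_0)$, with $\beta(k_0,\infty)=0$.

\noindent\emph{Continuity.}
Give $\mathcal K=\{1,2,\ldots,\infty\}\times[0,\infty]$ a metric for its usual compact topology. Every point of $\mathcal K$ is the limit of an admissible sequence, because for given finite positive $(k,w)$ we can take $n$ as large as we wish. Let $\xi_j\to\xi$ in $\mathcal K$. For each $j$, choose a triple with $k/n<1/j$, with $(k,w)$ within $1/j$ of $\xi_j$, and with $|\E\mathcal D-\beta(\xi_j)|<1/j$. Every subsequence of these triples has an admissible subsequence, along which $\E\mathcal D\to\beta(\xi)$. Hence $\beta(\xi_j)\to\beta(\xi)$. Thus $\beta$ is bounded and uniformly continuous on $\mathcal K$.

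\noindent\emph{Identification.}
Fix $k$ and $u$, and let $n\to\infty$ with $n\sigma^p=v=c_*u$. By \eqref{eq:uw}, $ne^{-pI/q}\to u$. The substitution $s\mapsto\gamma_0s$ and \eqref{eq:gamma} give $k\lambda(\gamma_0\rho)=\Lambda(\rho)$ and $m_x\gamma_0^p=v$. They also identify $k\lambda_x(\gamma_0\rho)$ with the mean number of Poisson points having $d^y<d^x<\rho$. So $(T/\gamma_0,J)$ has the conditional law of $(R,J)$. Inserting the limits of Proposition~\ref{prop:counts} into \eqref{eq:ksg} gives $\E\Ihat-I\to B_k(u)$ in both cases of \eqref{eq:B}. Therefore
\begin{equation}\label{eq:Bbeta}
B_k(u)=\tfrac qp\log\min\{1,c_*u/k\}+\beta(k,c_*u/k),
\end{equation}
which proves (b).

\noindent\emph{Uniformity.}
Return to an admissible sequence, with $u=ne^{-pI/q}$. By \eqref{eq:uw}, the ratio of $c_*u/k$ to $w$ is bounded above and below, and it tends to one unless $w_0=\infty$. Hence \eqref{eq:Bbeta} gives $B_k(u)-\frac qp\log\min\{1,w\}\to\beta(k_0,w_0)$. It follows that $\Ihat-I-B_k(u)\to0$ in the relevant norm. Any sequence violating (a) would have an admissible subsequence, a contradiction.
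\end{proof}

\begin{corollary}[Sample-size threshold]\label{cor:threshold}
Along any sequence with $k/n\to0$ and $0<\sigma\le1$,
\[
\E\bigl|\Ihat-\min\{I,\tfrac qp\log(n/k)\}\bigr|=O(1).
\]
If $n/(ke^{pI/q})\to\infty$, then $\Ihat-I\to0$ in $L^1$, and in $L^2$ for bounded $k$. If $n/(ke^{pI/q})\to0$, then $\Ihat-I\to-\infty$ in probability.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}, noting that $I+\frac qp\log\min\{1,u/k\}=\min\{I,\frac qp\log(n/k)\}$.
\end{proof}

\begin{remark}[The Gaussian channel]\label{rem:gauss}
In \cite{gw}, the output is $N(0,(1-\delta)I_p)$, and the input equals the output plus independent $N(0,\delta I_p)$ noise. KSG is unchanged by exchanging the two variables and dividing both by $\sqrt{1-\delta}$. Their channel is thus equivalent to $Y=X+\sigma Z$ with independent standard Gaussian $X,Z\in\R^p$, where
\[
\delta=\sigma^2/(1+\sigma^2),\qquad u=n\delta^{p/2},\qquad c_*=1 .
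\]
Definition \eqref{eq:B} is then their $B_{p,k}$. Theorem~\ref{thm:main} contains their Theorem~4.1 and makes it uniform over $0<\delta\le1/2$. Corollary~\ref{cor:threshold} gives the consistency left open in their Remark~5.5.
\end{remark}

\section{The Gaussian Bias at Large $u$}\label{sec:large}

In this section and the next, the channel is that of Remark~\ref{rem:gauss} and $k$ is fixed. Constants may depend on $p$ and $k$, and $\varphi$ is the standard Gaussian density.

\subsection{An exact formula for the mean score}

Write $(a,b)$ for the query in the Poisson model, and set
\[
K^2=1+\|a\|^2+\|b\|^2,\qquad
\omega=\frac{G}{u\varphi(a)\varphi(b)},\qquad \mathsf H(b)=\|b\|^2-p .
\]
Let $e^{\ell(\rho)}$ be the average of $\varphi(b+t-s)/\varphi(b)$ over $s,t\in[-\rho,\rho]^p$. Then
\begin{equation}\label{eq:Lambda}
\Lambda(\rho)=u\varphi(a)\varphi(b)(2\rho)^{2p}e^{\ell(\rho)},
\qquad (2R)^{2p}e^{\ell(R)}=\omega .
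\end{equation}
Each marginal ball of radius $R$ has mass $M=u\varphi(a)(2R)^p$. Put $\mu=M-G$ and
\[
\kappa(\rho)=\frac{\rho\Lambda'(\rho)}{\Lambda(\rho)}=2p+\rho\ell'(\rho),\qquad
\Delta(\rho)=\frac p{\kappa(\rho)}-\frac12,\qquad
W(t)=\E\frac1{k+\Pois(t)} .
\]
The finite-sample counterparts of $\Delta$ and $W$ are
\[
\Delta_x=\Bigl(\frac{QF_x'}{F_xQ'}-\frac{Q_x'}{Q'}\Bigr)(\eps),\qquad
W_x=\E\Bigl[\frac1{k+P_x}\Bigm|X,Z,\eps\Bigr],
\]
with $\Delta_y$ and $W_y$ defined symmetrically.

\begin{proposition}[Mean score]\label{prop:identity}
Conditionally on the query,
\begin{align*}
\E\psi(N_x+1)&=\psi(n)+\E[\log F_x(\eps)+\Delta_xW_x],\\
\E\psi(M_x+1)&=\E[\log M+\Delta(R)W(\mu)],
\end{align*}
and likewise for the output counts. Consequently,
\begin{equation}\label{eq:Bexact}
B_{p,k}(u)=\E[\ell(R)-2\Delta(R)W(\mu)].
\end{equation}
\end{proposition}

\begin{proof}
Single out one competitor. Among the other $n-2$, let $N(r)$ count those with $d^x<r$, and let $\widetilde N(r)$ count those with $d^x\vee d^y<r$. Put
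\[
\alpha_0(r)=\E\frac{\ind\{\widetilde N(r)<k\}}{N(r)+1},\qquad
\alpha_1(r)=\E\frac{\ind\{\widetilde N(r)=k-1\}}{N(r)+1}.
\]
The quantity $\psi(N_x+1)-\psi(1)$ is the sum of the reciprocal source ranks of the counted competitors. A competitor with $d^x=r$ has rank $N(r)+1$. If $d^y>r$, it is counted when $\widetilde N(r)<k$. If $d^y<r$, it is counted when $\widetilde N(r)<k-1$. Hence
\[
\E\psi(N_x+1)-\psi(1)=(n-1)\int(\alpha_0\dd F_x-\alpha_1\dd Q_x).
\]
Next, divide the indicator of $\{\min_jd^x_j<r<\eps\}$ equally among the competitors with $d_j^x<r$. This gives
\[
\Pp(\min\nolimits_jd_j^x<r<\eps)=(n-1)(\alpha_0F_x-\alpha_1Q)(r).
\]
Integrate against $\mathrm dF_x/F_x$. Since $F_x(\min_jd^x_j)$ is $\operatorname{Beta}(1,n-1)$, the left side becomes $\E\log F_x(\eps)-\psi(1)+\psi(n)$. Subtracting the two identities,
\[
\E\psi(N_x+1)-\psi(n)-\E\log F_x(\eps)=(n-1)\int\alpha_1\Bigl(\frac Q{F_x}\dd F_x-\mathrm dQ_x\Bigr).
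\]
The law of $\eps$ is $(n-1)\Pp\{\widetilde N(r)=k-1\}\dd Q(r)$. Given $\widetilde N(r)=k-1$, the variable $N(r)+1$ has the law of $k+P_x$ given $\eps=r$. The right side is therefore $\E[\Delta_xW_x]$.

For the Poisson process, the Mecke equation \cite[Theorem~4.1]{lp} gives the same two identities. The intensities replace $(n-1)F_x$, $(n-1)Q$, and $(n-1)Q_x$. The integrals are finite because the ratio of joint to marginal intensity tends to one at large radii. The smallest marginal mass is standard exponential, so $\psi(n)$ does not appear. The reflection $(s,t)\mapsto(-t,-s)$ of \cite{gw}, applied to source and output displacements, shows that the counterpart of $Q_x'/Q'$ is $1/2$. This proves the second formula.

Finally, \eqref{eq:Lambda} gives $\log u+\log G-2\log M=\ell(R)+\log\varphi(b)-\log\varphi(a)$. All terms are integrable by Lemma~\ref{lem:overlap}. Taking expectations in this identity and using \eqref{eq:B} yields \eqref{eq:Bexact}.
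\end{proof}

\subsection{Decay and sign}

\begin{theorem}[Large-$u$ asymptotics]\label{thm:large}
As $u\to\infty$,
\[
B_{1,k}(u)\sim\frac{\pi k}{12}\frac{(\log u)^2}{u},\qquad
B_{p,k}(u)\sim c_{p,k}u^{-1/p}\quad(p\ge2),
\]
where
\[
c_{p,k}=\frac\pi6\,\frac{\Gamma(k+1/p)}{\Gamma(k)}\Bigl(\frac p{p-1}\Bigr)^{p+1}.
\]
\end{theorem}

\begin{proof}
Let $p\ge2$. By Lemma~\ref{lem:overlap}, $|\ell(R)|+|\Delta(R)|\le CK^6\omega^{1/p}$. After multiplication by $u^{1/p}$, this bound is an integrable variable that does not depend on $u$. For fixed $(a,b,G)$ we have $R\to0$, $4R^2\sim\omega^{1/p}$, and $\mu\to\infty$. Thus $W(\mu)\to0$ and $\ell(R)=\mathsf H(b)\omega^{1/p}/12+o(u^{-1/p})$.

Now $\E\varphi(b)^{-1/p}=\sqrt{2\pi}\,\{p/(p-1)\}^{p/2}$. The probability density proportional to $\varphi^{1-1/p}$ is Gaussian with variance $p/(p-1)$, and under it $\mathsf H$ has mean $p/(p-1)$. Therefore
\begin{equation}\label{eq:constant}
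\tfrac1{12}\E[\mathsf H(b)\omega^{1/p}]=c_{p,k}u^{-1/p}.
\end{equation}
Dominated convergence in \eqref{eq:Bexact} proves the claim. For $p=1$ this expectation diverges, and Appendix~\ref{app:scalar} carries out the required truncation.
\end{proof}

\begin{remark}[Overestimation]
By Theorem~\ref{thm:main}(b), $B_{p,k}$ is continuous and negative near zero. It therefore changes sign for every $p$ and $k$. For every sufficiently large fixed $u$, KSG exceeds the true information with probability tending to one. For comparison, the leading term at $p=4$, $k=5$, $u=10^{12}$ is about $0.0047$ bit, and the Monte Carlo value in \cite{gw} is about $0.0043$ bit.
\end{remark}

\section{Finite-Sample Accuracy of the Gaussian Law}\label{sec:rate}

\subsection{Coupling the sample with its Poisson model}

Write $(x,z)$ for the finite-sample query, and let $y=x+\sigma z$. To cancel first-order errors, we compare it with a slightly rotated Poisson query:
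\[
\eta=(\sigma^{-2}+\tfrac14)^{-1/2},\qquad a=\eta(x/\sigma+z/2),\qquad b=\eta(z/\sigma-x/2).
\]
The vectors $a,b$ are again independent and standard Gaussian. Write a competitor's source and output displacements as $(s,t)=(m-d/2,m+d/2)$. Their density is
\begin{equation}\label{eq:density}
\sigma^{-p}\varphi(x+m-d/2)\varphi(z+d/\sigma)
=\sigma^{-p}\varphi(a)\varphi(b+d/\eta)\,e^{-(x-d/2)\cdot m-\|m\|^2/2},
\end{equation}
as one checks by expanding the squares. Define $\chi,\chi_x,\chi_y$ through
\begin{gather*}
Q(r)=\sigma^{-p}\varphi(a)\varphi(b)(2r)^{2p}e^{\ell(r/\eta)+\chi(r)},\\
F_x(r)=\varphi(x)(2r)^pe^{\chi_x(r)},\qquad F_y(r)=f_\sigma(y)(2r)^pe^{\chi_y(r)}.
\end{gather*}
The joint cube is invariant under $m\mapsto-m$. Hence $e^{\chi}$ is the average over that cube, with weight $\varphi(b+d/\eta)$, of
\begin{equation}\label{eq:cosh}
\cosh\{(x-d/2)\cdot m\}\,e^{-\|m\|^2/2}.
\end{equation}
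Similarly, $e^{\chi_x}$ is the average of $\cosh(x\cdot s)e^{-\|s\|^2/2}$ over $|s|<r$. The same formula gives $\chi_y$, with $x$ replaced by $\tilde y=y/\sqrt{1+\sigma^2}$ and $r$ by $r/\sqrt{1+\sigma^2}$. Since $0\le\log\cosh t\le\min\{t^2,|t|\}$,
\begin{equation}\label{eq:chi}
|\chi(r)|+|\chi_x(r)|+|\chi_y(r)|\le CK^2r^2\qquad\text{for all }r>0 .
\end{equation}

Assume $n\ge2k+2$. Let $E_1,E_2,\ldots$ be independent standard exponential variables, independent of the query. By R\'enyi's representation of order statistics, we may take
\[
G=\sum_{j\le k}E_j,\qquad -\log(1-U)=\sum_{j\le k}\frac{E_j}{n-j},\qquad \eps=Q^{-1}(U).
\]
Then
\begin{equation}\label{eq:renyi}
G/n\le-\log(1-U)\le2G/n,\qquad|\log(nU/G)|\le C(1+G)/n .
\end{equation}
Let $G_+$ and $\eps_+$ be the same variables with $k+1$ in place of $k$. Put $\rho=\eps/\eta$ and $\vartheta=\sqrt{1+\sigma^2}/(1+\sigma^2/4)$. Then $nQ(\eps)=\vartheta^p\Lambda(\rho)e^{\chi(\eps)}$, so
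\begin{equation}\label{eq:match}
\log\Lambda(\rho)-\log\Lambda(R)=\log(nU/G)-p\log\vartheta-\chi(\eps).
\end{equation}
Combine Proposition~\ref{prop:identity} with $\E\log U=\psi(k)-\psi(n)$ and $I=\E\log\{\sigma^{-p}\varphi(z)/f_\sigma(y)\}$. This gives
\begin{equation}\label{eq:gap}
\E\Ihat-I-B_{p,k}(u)=\E[\Xi-\Theta],
\end{equation}
where
\[
\Xi=(\chi-\chi_x-\chi_y)(\eps)+\ell(\rho)-\ell(R),\qquad
\Theta=\Delta_xW_x+\Delta_yW_y-2\Delta(R)W(\mu).
\]
Both variables are integrable by Lemma~\ref{lem:compare}.

\subsection{The rate and its sharpness}

\begin{theorem}[Finite-sample bias]\label{thm:rate}
Fix $p,k\ge1$.
\begin{enumerate}
\item[(a)] There is a constant $C$ such that, for all $n\ge2k+2$ and $0<\delta\le1/2$,
\[
|\E\Ihat-I-B_{p,k}(u)|\le C\Bigl\{\sqrt\delta\,n^{-1/p}+n^{-2/p}+\frac{(\log n)^C}n\Bigr\}.
\]
\item[(b)] If $p\ge3$, then as $u\to\infty$, uniformly in $0<\delta\le1/2$,
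\[
\E\Ihat-I-B_{p,k}(u)\sim-c_{p,k}\bigl\{1-(1-\delta/2)\sqrt{1-\delta}\bigr\}u^{-1/p}.
\]
The right side has order $\delta u^{-1/p}=\sqrt\delta\,n^{-1/p}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\noindent\emph{Upper bound.}
Let $\bar\eps_+=\min\{1,\eps_+\}$. We have $G\le G_+$, $\eps\le\eps_+$, and $\ind\{K\eps_+>1\}\le K^2\bar\eps_+^2$. Lemma~\ref{lem:compare} therefore bounds \eqref{eq:gap} in absolute value by
\[
C\,\E[(K+G_+)^C(\bar\eps_+^2+1/n)].
\]
Lemma~\ref{lem:radius} gives (a).

\noindent\emph{Leading term.}
Take any sequence with $u\to\infty$, holding $(a,b,E_1,E_2,\ldots)$ fixed, and put $\tau=\sigma^2u^{-1/p}$. Then $1/n\le\sigma^2/u=o(\tau)$. For $u\ge1$, Lemma~\ref{lem:radius} gives
\[
\bar\eps_+^2/\tau\le C\bigl[1+G_+/\{\varphi(a)\varphi(b)\}\bigr]^{2/p}.
\]
As $p\ge3$, this bound remains integrable after multiplication by any power of $K+G_+$. It also shows that $\eps_+\to0$ and $\rho\to0$ pointwise. By Lemma~\ref{lem:compare} and dominated convergence, the event $K\eps>1$ contributes $o(\tau)$ to \eqref{eq:gap}, and so does $\Theta$. The same domination allows us to evaluate $\Xi$ pointwise on $K\eps\le1$.

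Since $\rho\to0$, the weight attached to \eqref{eq:cosh} becomes uniform. Under the uniform law on the cube, each coordinate of $m$ has variance $\eps^2/6$, and each coordinate of $s$ has variance $\eps^2/3$. Thus, up to $o(\eps^2)$,
\[
\chi(\eps)=\frac{\eps^2}{12}\mathsf H(x),\qquad
\chi_x(\eps)=\frac{\eps^2}6\mathsf H(x),\qquad
\chi_y(\eps)=\frac{\eps^2}{6(1+\sigma^2)}\mathsf H(\tilde y).
\]
In \eqref{eq:match}, the left side is $\{2p+o(1)\}\log(\rho/R)$. The right side is $-p\log\vartheta+o(\sigma^2)$, and $\log\vartheta=O(\sigma^2)$. Hence $\rho^2/R^2=1/\vartheta+o(\sigma^2)$. Lemma~\ref{lem:overlap}(a) gives $\ell(\rho)-\ell(R)=\{\mathsf H(b)/3+o(1)\}(\rho^2-R^2)$. Using $\eps=\eta\rho$ and $4R^2\sim\omega^{1/p}$, we obtain
\[
\Xi=-\frac{\omega^{1/p}}{12}\Bigl[\Bigl(1-\frac1\vartheta\Bigr)\mathsf H(b)
+\frac{\eta^2}{4\vartheta}\mathsf H(x)
+\frac{\eta^2}{2\vartheta(1+\sigma^2)}\mathsf H(\tilde y)\Bigr]+o(\tau).
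\]
The three coefficients are $O(\sigma^2)$, so the displayed main term divided by $\tau$ is also dominated. By rotation invariance, \eqref{eq:constant} holds with $x$ or $\tilde y$ in place of $b$. Finally, $\eta^2/\vartheta=\sigma^2/\sqrt{1+\sigma^2}$, and the coefficients sum to $1-(1-\delta/2)\sqrt{1-\delta}$. This sum is comparable to $\sigma^2$, which proves (b).
\end{proof}

\begin{corollary}[Worst-case mean-square accuracy]\label{cor:mse}
The quantity
\[
\sup_{0<\delta\le1/2}\E|\Ihat-I-B_{p,k}(u)|^2
\]
has exact order $n^{-2/p}$ for $p\ge3$, and is $O((\log n)^2/n)$ for $p\le2$.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:rate}(a) and \eqref{eq:var}. For the lower bound, take $\delta=1/2$ in part (b).
\end{proof}

\begin{remark}[The critical window]
When $u$ is fixed, $\sqrt\delta\,n^{-1/p}=u^{1/p}n^{-2/p}$. For $p\ge3$, the mean error in the setting of \cite{gw} therefore approaches $B_{p,k}(u)$ at rate $O(n^{-2/p})$. This order is exact for every sufficiently large fixed $u$.
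\end{remark}

\section{Discussion}

A single Poisson curve describes the error of KSG from constant noise down to arbitrarily small noise. The source and noise laws determine its shape, while $p$, $q$, and $k$ determine the scale $ke^{pI/q}$ of the transition. For example, take $Y=X^{(1)}+\sigma Z$ with a $p$-dimensional Gaussian source and Gaussian noise. The unused source coordinates move the transition from $n\asymp ke^I$ to $n\asymp ke^{pI}$.

The results keep $p$ and $q$ fixed and require $\Phi(X)$ to have a density. Rates are proved only for the Gaussian channel with fixed $k$. We have shown that Theorem~\ref{thm:rate}(a) is sharp for $p\ge3$ and large $u$, and we make no such claim for small $u$ or for $p\le2$.

\appendix
\numberwithin{equation}{section}

\section{Uniform Tails of the Normalized Scores}\label{app:tails}

\begin{lemma}[Score tails]\label{lem:tails}
There is $C=C(p,q)$ with the following property. Let $V$ be any of $\log g(X,Z)$, $\log f(X)$, $\log f_\sigma(Y_\sigma)$, $S^x$, and $S^y$. For all $n>k\ge1$, $0<\sigma\le1$, and $\tau\ge1$,
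\[
\Pp(|V|>C\tau)\le Ce^{-\tau}+\Pp(H>\tau).
\]
The bound for $\log f_\sigma(Y_\sigma)$ also holds at $\sigma=0$.
\end{lemma}

\begin{proof}
We work on $\{H\le\tau\}$ and discard a bounded number of events, each of probability at most $e^{-\tau}$. Let $\phi_0$ denote the probability density proportional to $(1+|\xi|)^{-d-1}$ on $\R^d$, in whichever dimension is needed.

\noindent\emph{Densities.}
If $\xi$ has density $f_\xi$ and $\phi$ is any probability density, Markov's inequality gives
\begin{equation}\label{eq:LR}
\Pp\{\phi(\xi)>e^\tau f_\xi(\xi)\}\le e^{-\tau}.
\end{equation}
Let $\xi$ be $(X,Z)$, $X$, or $Y_\sigma$. Taking $\phi=\phi_0$ shows that $f_\xi(\xi)\ge e^{-C\tau}$. For the upper bounds, $g(X,Z)\le e^\tau$ by the definition of $H$. Apply \eqref{eq:LR} to $(X,Z)$ with $\phi(x,z)=f(x)\phi_0(z)$, and to $(\Phi(X),Z)$ with $\phi(v,z)=f_\sigma(v+\sigma z)\phi_0(z)$. This gives $f(X)\le e^{C\tau}$ and $f_\sigma(Y_\sigma)\le e^{C\tau}$, and proves the first three cases.

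\noindent\emph{Boxes.}
Let $D$ be a deterministic centered open box whose half-widths are at most one and have product $\Pi$. For the same three choices of $\xi$, with law $P_\xi$, we claim that
\begin{equation}\label{eq:box}
e^{-C_1\tau}\Pi\le P_\xi(\xi+D)\le e^{C_1\tau}\Pi,
\end{equation}
where $C_1$ does not depend on $D$. The upper bound follows from \eqref{eq:LR} with $\phi=P_\xi(\,\cdot+D)/\operatorname{vol}(D)$. For the lower bound, tile space by half-open translates of $D/2$. The tiles $A$ with $P_\xi(A)<e^{-\tau}\int_A\phi_0$ have total probability at most $e^{-\tau}$. The tile containing $\xi$ lies in $\xi+D$, and $\phi_0\ge e^{-C\tau}$ on it. This proves \eqref{eq:box}.

\noindent\emph{Radius.}
Put $t=e^{(C_1+2)\tau}$, so that $1+L(X)\le t$. If $r_*\ge\sigma$, use $Q(r_*/t)\le F_x(r_*/t)$. If $r_*<\sigma$, then by (A2) every competitor within distance $r_*/t$ has $|X_j-X|<r_*/t$ and $|Z_j-Z|<r_*/\sigma$. In both cases \eqref{eq:box} and \eqref{eq:scale} give
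\[
Q(r_*/t)\le e^{C_1\tau}t^{-p}k/n\le e^{-\tau}k/n .
\]
Suppose next that $r_*t^2\le1$. Every competitor with $|X_j-X|<r_*t$ and $|Z_j-Z|<\min\{1,r_*/\sigma\}$ is within distance $r_*t^2$. Hence
\[
Q(r_*t^2)\ge e^{-C_1\tau}t^pk/n\ge e^\tau k/n .
\]
The variable $U$ is the $k$th smallest of $n-1$ uniform variables. Markov's inequality, applied to $U$ and to the number of uniform variables below $e^{-\tau}k/n$, lets us assume that $e^{-\tau}k/n<U<e^\tau k/n$. Thus $\eps>r_*/t$, and $\eps<r_*t^2$ whenever $r_*t^2\le1$.

\noindent\emph{Counts.}
If $N\sim\Bin(n-1,F)$, then $\E N\le nF$ and $\E(1+N)^{-1}\le1/(nF)$. Apply Markov's inequality and \eqref{eq:box} to the output counts at the deterministic radii $r_*/t$ and $r_*t^2$. Since $nr_*^q\ge1$, this yields
\[
e^{-C\tau}nr_*^q\le N_y+1\le e^{C\tau}nr_*^q .
\]
If $r_*t^2>1$, the upper bound follows instead from $N_y+1\le n\le nr_*^qt^{2q}$. The source count is handled in the same way with $p$ in place of $q$. Finally, $|\psi(m)-\log m|\le1$ for $m\ge1$.
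\end{proof}

\section{Convergence of the Local Masses}\label{app:masses}

\begin{lemma}[Local masses]\label{lem:masses}
Along an admissible sequence, for each $t>0$ and in probability over the query,
\[
\frac{F_x(r_*t)}{r_*^p}\to f(X)(2t)^p,\qquad
\frac{F_y(r_*t)}{r_*^q}\to f_{\sigma_0}(Y_{\sigma_0})(2t)^q,\qquad
\frac nkQ(r_*t)\to\lambda(t).
\]
If $\gamma_0<\infty$, then also $(n/k)Q_x(r_*t)\to\lambda_x(t)$, where $\lambda_x$ is continuous and depends only on $\gamma_0$ and the query. Almost surely, $\lambda$ is continuous, increases from zero to infinity, and is strictly increasing where positive. Finally, $h(Y_\sigma)$ is continuous on $[0,1]$.
\end{lemma}

\begin{proof}
We use continuity of translation in $L^1$. We also use that convergence in Lebesgue $L^1$ implies convergence in probability under any law with a density.

\noindent\emph{Marginals.}
The first limit follows from $F_x(r_*t)/r_*^p=\int_{|s|<t}f(X+r_*s)\dd s$. For the second, translation continuity of $g_0(\cdot,z)$ and dominated convergence in $z$ give $f_\sigma\to f_{\sigma_0}$ in $L^1$. Hence $\int_{|s|<t}f_\sigma(\,\cdot+r_*s)\dd s\to(2t)^qf_{\sigma_0}$ in $L^1$. Whenever $\phi_n\to\phi$ in $L^1(\R^q)$, we have for each $A<\infty$
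\[
\int_{|z|\le A}\int|\phi_n(v+\sigma z)-\phi(v+\sigma_0z)|\dd v\dd z\longrightarrow0 .
\]
Since $(\Phi(X),Z)$ has a density, $\phi_n(Y_\sigma)\to\phi(Y_{\sigma_0})$ in probability. This proves the second limit. It also gives $f_\sigma(Y_\sigma)\to f_{\sigma_0}(Y_{\sigma_0})$ in probability whenever $\sigma\to\sigma_0$. Lemma~\ref{lem:tails} then shows that $h(Y_\sigma)$ is continuous.

\noindent\emph{Joint mass when $\gamma_0=\infty$.}
Write $\Phi_*(s)=\{\Phi(X+r_*s)-\Phi(X)\}/r_*$. Once $\gamma\ge1$, a change of variables gives
\[
\frac nkQ(r_*t)=\int_{|s|<t}\int_{|s'|<t}g\Bigl(X+r_*s,\ Z+\frac{s'-\Phi_*(s)}\gamma\Bigr)\dd s'\dd s .
\]
On $\{L(X)\le A\}$, once $r_*t\le1$, this differs from $\lambda(t)$ by at most
\[
\int_{|s|<t}\int_{|s'|<(1+A)t}|g(X+r_*s,Z+s'/\gamma)-g(X,Z)|\dd s'\dd s .
\]
As a function of the query, this bound tends to zero in Lebesgue $L^1$. Now let $A\to\infty$. The stated properties of $\lambda$ are clear in this case.

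\noindent\emph{Joint mass when $\gamma_0<\infty$.}
By \eqref{eq:gamma},
\[
\frac nkQ(r_*t)=\max\{1,\gamma\}^q\iint g(X+r_*s,z)\,
\ind\{|s|\vee|\Phi_*(s)+\gamma(z-Z)|<t\}\dd s\dd z .
\]
The formula for $Q_x$ has the extra factor $\ind\{|\Phi_*(s)+\gamma(z-Z)|<|s|\}$. In both formulas we may replace $g(X+r_*s,z)$ by $g(X,z)$. Indeed, $\int_{|s|<t}\int|g(x+r_*s,z)-g(x,z)|\dd z\dd s\to0$ in $L^1(\mathrm dx)$.

By (A2), $\Phi_*(s)\to D\Phi(X)s$. The function $(s,z)\mapsto|s|\vee|D\Phi(X)s+\gamma_0(z-Z)|$ has null level sets. For $\gamma_0>0$ this follows by integrating in $z$ first, and for $\gamma_0=0$ the function is a norm of $s$. Dominated convergence gives the limit $\lambda$ and its continuity. For each $z$, the function is continuous in $s$ and tends to infinity. The volume of its sublevel sets is therefore unbounded, and strictly increasing once positive. The same follows for $\lambda$.

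It remains to show that the extra factor has a limit for almost every $(s,z)$, determined by $\gamma_0$ and the query. If $\gamma_0>0$, ties between the two limiting distances form a null set, so this is immediate. Let $\gamma_0=0$. Outside finitely many hyperplanes, $|s|=|s_j|$ for a unique $j$, and $|\nabla\Phi_i(X)\cdot s|=|s_j|$ only if $\nabla\Phi_i(X)=\pm e_j$. Consider the inequality
\[
|\Phi_{*,i}(s)+\gamma(z_i-Z_i)|<|s_j| .
\]
For an untied coordinate $i$, it is eventually equivalent to $|\nabla\Phi_i(X)\cdot s|<|s_j|$. For a tied coordinate, (A4) gives $\Phi_{*,i}(s)=\nabla\Phi_i(X)\cdot s$ eventually. The inequality is then eventually equivalent to $(\nabla\Phi_i(X)\cdot s)(z_i-Z_i)<0$. Thus the limit $\lambda_x$ exists. Its increments are bounded by those of $\lambda$, so it is continuous.
\end{proof}

\section{Gaussian Overlap Estimates}\label{app:overlap}

\subsection{Bounds on the overlap}

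\begin{lemma}[Overlap bounds]\label{lem:overlap}
In the notation of Section~\ref{sec:large}:
\begin{enumerate}
\item[(a)] For $K\rho$ in any fixed bounded range,
\[
\ell(\rho)=\tfrac13\mathsf H(b)\rho^2+O(K^4\rho^4),\qquad
\rho\ell'(\rho)=\tfrac23\mathsf H(b)\rho^2+O(K^4\rho^4).
\]
\item[(b)] For all $\rho>0$, we have $\kappa\ge p$, $|\Delta|\le1/2$, and $|\rho\ell'|+|\Delta|+|\rho\Delta'|\le CK^6\min\{1,\rho^2\}$.
\item[(c)] We have $e^{\ell(\rho)}\ge c(1+\rho)^{-p}$. Consequently,
\[
R^2/(1+R)\le C\omega^{1/p},\qquad|\ell(R)|\le CK^6\log(1+R^2)\le C'K^6\omega^{1/p}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V$ be the difference of two independent uniform vectors on $[-1,1]^p$. Its coordinates have variance $2/3$, and
\[
e^{\ell(\rho)}=\E\bigl[\cosh(\rho\,b\cdot V)\,e^{-\rho^2\|V\|^2/2}\bigr].
\]
As a function of $K\rho$ on a bounded interval, this expression is even and bounded below. Its derivatives of each order are bounded uniformly in the query. Taylor's theorem gives (a), and also $|\rho\ell'|+|\rho\kappa'|\le CK^2\rho^2$ when $K\rho\le1$.

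For general $\rho$, the intensity $\Lambda(\rho)$ is proportional to $\prod_j\Psi_j(2\rho)$, where $\Psi_j(t)=\int(t-|z|)_+\varphi(b_j+z)\dd z$. Each $\Psi=\Psi_j$ is convex with $\Psi(0)=\Psi'(0)=0$. Hence $t\Psi'\ge\Psi$, which gives $\kappa\ge p$ and $|\Delta|\le1/2$.

We claim that $t\Psi''(t)\le CK^2\Psi'(t)$. Note that $\Psi''(t)=\varphi(b_j+t)+\varphi(b_j-t)$. For $t\le2K$, its logarithmic derivative is at most $3K$ in absolute value. Thus $\Psi''\ge e^{-6}\Psi''(t)$ on $[t-t/K^2,t]$, and the claim follows by integration. For $t>2K$, we have $\Psi'(t)\ge\int_{-1}^1\varphi$ and $t\Psi''(t)\le2t\varphi(t/2)\le C$.

Integrating the claim gives $t\Psi'\le CK^2\Psi$. Therefore $\kappa+|\rho\kappa'|\le CK^4$ for all $\rho$. If $K\rho>1$, then $K^2\min\{1,\rho^2\}\ge1$. Since $\Delta=-\rho\ell'/(2\kappa)$ and $\rho\Delta'=-p\rho\kappa'/\kappa^2$, this proves (b).

For (c), use $\cosh\ge1$ and restrict the expectation to $|V|\le1/(1+\rho)$. The bound on $R$ then follows from \eqref{eq:Lambda}. Integrating (b) gives the bound on $\ell(R)$.
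\end{proof}

\subsection{The scalar case of Theorem~\ref{thm:large}}\label{app:scalar}

Let $p=1$ and $\Omega=K^2\omega$. The variable $E=(a^2+b^2)/2$ is standard exponential, and $\omega=2\pi Ge^E/u$. Hence $\Pp(\omega>t)\le2\pi k/(ut)$. Separating the event $E>\log(e+ut)$ gives
\begin{equation}\label{eq:Omega}
\Pp(\Omega>t)\le C\log(e+ut)/(ut),\qquad t>0 .
\end{equation}
We split \eqref{eq:Bexact} according to whether $\Omega>1$.

Suppose $\Omega>1$. Lemma~\ref{lem:overlap}(c) gives $R\le C(1+\omega)$, and so $e^{\ell(R)}\ge c/\Omega$. If $KR\le1$, then $\ell(R)\le C$. Otherwise $e^{\ell(R)}=\omega/(4R^2)\le\Omega$. The integrand is thus $O(1+\log\Omega)$. By \eqref{eq:Omega}, this region contributes $O(u^{-1}\log u)$.

Suppose $\Omega\le1$. Then $R^2\le C\omega$ and $KR\le C$. Lemma~\ref{lem:overlap}(a) and \eqref{eq:Lambda} give
\[
4R^2=\omega e^{O(\Omega)},\qquad
\ell(R)=\omega(b^2-1)/12+O(\Omega^2),\qquad \Delta(R)=O(\Omega).
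\]
By \eqref{eq:Omega}, $\E[\Omega^2;\Omega\le1]=O(u^{-1}\log u)$. Moreover, $W(\mu)\le\min\{1,1/\mu\}\le(1+G)/M$ and $M=2RG/\{\omega\varphi(b)\}\ge cG/\sqrt\omega$. Hence $|\Delta(R)|W(\mu)\le CK\omega(1+G)/G$.

Given $G$, the set $\{\Omega\le1\}$ is a centered disc in the $(a,b)$-plane, possibly empty. Its radius $\varrho$ satisfies $\varrho^2\le2\log_+(u/G)$ and $\varrho^2\sim2\log u$. Since $\omega\varphi(a)\varphi(b)=G/u$, the term $\Delta(R)W(\mu)$ contributes $O(u^{-1}(\log u)^{3/2})$. The remaining term is
\[
\E\Bigl[\frac{\omega(b^2-1)}{12};\ \Omega\le1\Bigr]
=\frac1{12u}\E\Bigl[G\Bigl(\frac{\pi\varrho^4}4-\pi\varrho^2\Bigr)\Bigr]
\sim\frac{\pi k}{12}\frac{(\log u)^2}u,
\]
by dominated convergence. \qed

\section{Estimates for the Gaussian Coupling}\label{app:compare}

We use the coupling of Section~\ref{sec:rate}. The notation $O^*(t)$ means a quantity bounded in absolute value by $C(K+G)^Ct$.

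\begin{lemma}[Radius moments]\label{lem:radius}
Let $\varpi=\min[1,G_+/\{n\varphi(a)\varphi(b)\}]$. Then $\bar\eps_+^2\le C(\sigma\varpi^{1/p}+\varpi^{2/p})$. For each $j\ge0$ there is $C_j$ such that
\[
\E[(K+G_+)^j\bar\eps_+^2]\le C_j\{\sigma n^{-1/p}+n^{-2/p}+(\log n)^{C_j}/n\}.
\]
\end{lemma}

\begin{proof}
Let $r\le1$. The joint ball contains every competitor whose source is within $r/2$ of $x$ and whose noise is within $\frac12\min\{1,r/\sigma\}$ of $z$. Symmetrizing each Gaussian integral and using $\cosh\ge1$ gives
\[
Q(r)\ge c\,\varphi(a)\varphi(b)\,r^p\min\{1,r/\sigma\}^p .
\]
Also $Q(\bar\eps_+)\le2G_+/n$. Hence $\bar\eps_+\min\{1,\bar\eps_+/\sigma\}\le C\varpi^{1/p}$, which is the first claim.

For $\alpha<1$, Gaussian integration gives $\E[(K+G_+)^j\varpi^\alpha]\le Cn^{-\alpha}$. For $\alpha\ge1$, use $\varpi^\alpha\varphi(a)\varphi(b)\le G_+/n$ on $\{K^2\le4\log n\}$, and a Gaussian tail bound on its complement. The result is at most $C(\log n)^C/n$.
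\end{proof}

\begin{lemma}[Comparison of scores]\label{lem:compare}
On $\{K\eps\le1\}$,
\[
\Xi=O^*(\eps^2+1/n),\qquad\Theta=O^*(\nu\eps^2+1/n).
\]
Here $0\le\nu\le1$, and $\nu\to0$ as $u\to\infty$ with $(a,b,E_1,E_2,\ldots)$ fixed. Moreover,
\[
\E[|\Xi|+|\Theta|;\ K\eps>1]\le C\,\E[(K+G_+)^C;\ K\eps_+>1].
\]
\end{lemma}

\begin{proof}
Since $\kappa\ge p$, equations \eqref{eq:chi}, \eqref{eq:renyi}, and \eqref{eq:match} give
\begin{equation}\label{eq:rhoR}
|\log(\rho/R)|\le C\{\sigma^2+K^2\eps^2+(1+G)/n\}.
\end{equation}
Assume $K\eps\le1$ until the last step, and put $\zeta=\sigma^2+\eps^2+1/n$. Because $\sigma\rho\le C\eps$,
\begin{equation}\label{eq:zeta}
\zeta\min\{1,\rho^2\}\le C(\eps^2+1/n).
\end{equation}

\noindent\emph{Radius.}
We have $U\le F_x(1)\le0.7$, so $G\le Cn$ by \eqref{eq:renyi}. Thus $\rho/R$ is bounded above and below. Lemma~\ref{lem:overlap}(b), \eqref{eq:rhoR}, and \eqref{eq:zeta} give
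\begin{equation}\label{eq:ellDelta}
|\ell(\rho)-\ell(R)|+|\Delta(\rho)-\Delta(R)|=O^*(\eps^2+1/n).
\end{equation}
Together with \eqref{eq:chi}, this proves the bound on $\Xi$.

\noindent\emph{Boundary terms.}
The derivative $Q'(\eps)$ is the integral of \eqref{eq:density} over the surface of the cube. The derivative $Q_x'(\eps)$ is its integral over the source faces $\Sigma=\{|s|=\eps,\ |t|\le\eps\}$. The reflection $m\mapsto-m$ exchanges source and output faces. Symmetrizing the surface integrals as in \eqref{eq:cosh} gives, at radius $\eps$,
\[
\eps Q'/Q=\kappa(\rho)e^{O(K^2\eps^2)},\qquad
\eps F_x'/F_x=pe^{O(K^2\eps^2)},\qquad \eps F_y'/F_y=pe^{O(K^2\eps^2)}.
\]
With $\theta=Q_x'(\eps)/Q'(\eps)-1/2$, it follows that
\begin{equation}\label{eq:Deltas}
\Delta_x=\Delta(\rho)-\theta+O^*(\eps^2),\qquad\Delta_y=\Delta(\rho)+\theta+O^*(\eps^2).
\end{equation}
The same reflection gives
\[
2\theta=-\frac{\int_\Sigma\varphi(b+d/\eta)e^{-\|m\|^2/2}\sinh\{(x-d/2)\cdot m\}}
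{\int_\Sigma\varphi(b+d/\eta)e^{-\|m\|^2/2}\cosh\{(x-d/2)\cdot m\}} .
\]
In particular $|\theta|\le CK\eps$, which is at most $CK^2\eps\rho$ if $K\rho>1$. If $K\rho\le1$, the numerator's integrand is $\varphi(b)\{x\cdot m+O(K^2\eps\rho)\}$, and the denominator's is at least $c\varphi(b)$. The term $x\cdot m$ integrates to zero because $\Sigma=-\Sigma$. So $|\theta|\le CK^2\eps\rho$ in both cases. We will use that $|\theta|\le1/2$ and $\sigma\theta=O^*(\eps^2)$.

\noindent\emph{Reciprocal counts.}
For a nonnegative integer variable $P$, we have $\E(k+P)^{-1}=\int_0^1(1-t)^{k-1}\E(1-t)^P\dd t$. Hence $|W^{(j)}(t)|\le C(1+t)^{-j-1}$ for $j=0,1,2$. Since $0\le e^{-Nt}-(1-t)^N\le1/N$ on $[0,1]$, replacing $P_x$ by a Poisson variable of the same mean changes $W_x$ by $O(1/n)$.

Put $\xi_x=\log\{F_x(\eps)/U\}$, $\xi_y=\log\{F_y(\eps)/U\}$, and $\xi_0=\log(M/G)$. These are nonnegative. Let $\mathsf W(\xi)=W(G(e^\xi-1))$. By \eqref{eq:decomp} and \eqref{eq:renyi}, the conditional mean of $P_x$ is $G(e^{\xi_x}-1)e^{O((1+G)/n)}$. As $tW'(t)$ is bounded,
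\[
W_x=\mathsf W(\xi_x)+O^*(1/n),\qquad W_y=\mathsf W(\xi_y)+O^*(1/n),\qquad W(\mu)=\mathsf W(\xi_0).
\]
Let $\xi_-$ be the smallest of the three arguments, and set $\nu=\{1+G(e^{\xi_-}-1)\}^{-1}$. On $[\xi_-,\infty)$, the function $\mathsf W$ and its first two derivatives are $O^*(\nu)$. By the definitions,
\[
\xi_x-\xi_0=\log\frac{\varphi(x)}{\varphi(a)}+\log\frac{n\eta^p}u+p\log\frac\rho R+\chi_x(\eps)-\log\frac{nU}G .
\]
The same holds for $\xi_y$ with $f_\sigma(y)$ and $\chi_y$. The last four terms are $O^*(\zeta)$. Since $a=x+\sigma z/2+O(\sigma^2K)$ and $y=x+\sigma z$,
\[
\xi_x-\xi_0=\tfrac12\sigma\,x\cdot z+O^*(\zeta),\qquad
\xi_y-\xi_0=-\tfrac12\sigma\,x\cdot z+O^*(\zeta).
\]
As $u\to\infty$ we have $\xi_0\to\infty$, and hence $\nu\to0$. The terms of order $\sigma$ cancel in the sum, so Taylor's theorem gives
\[
W_x+W_y-2W(\mu)=O^*(\nu\zeta+1/n),\qquad W_x-W_y=O^*(\nu\sigma+\nu\eps^2+1/n).
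\]
By \eqref{eq:Deltas},
\begin{align*}
\Theta={}&\Delta(\rho)\{W_x+W_y-2W(\mu)\}+2W(\mu)\{\Delta(\rho)-\Delta(R)\}\\
&-\theta(W_x-W_y)+O^*(\eps^2)(W_x+W_y).
\end{align*}
Each term is $O^*(\nu\eps^2+1/n)$. For the first, use Lemma~\ref{lem:overlap}(b) and \eqref{eq:zeta}. For the second, use \eqref{eq:ellDelta}. For the third, use the two bounds on $\theta$. For the fourth, use $W_x+W_y=O^*(\nu+1/n)$.

\noindent\emph{Large radii.}
By \eqref{eq:renyi} and an exponential tail bound, $e^{-G}\le1-Q(\eps)\le Ce^{2K-\eps}$. Thus $\eps\le C(K+G)$ always. Equations \eqref{eq:chi} and \eqref{eq:rhoR}, with Lemma~\ref{lem:overlap}(b), now give $\Xi=O^*(1)$. Also
\[
|\Theta|\le2+\Bigl(\frac{QF_x'}{F_xQ'}+\frac{QF_y'}{F_yQ'}\Bigr)(\eps).
\]
Conditionally on the query, the law of $\eps$ gives
\begin{align*}
\E\Bigl[\frac{QF_x'}{F_xQ'}(\eps);\ K\eps>1\Bigr]
&=k\int_{1/K}^\infty\Pp\{\Bin(n-1,Q(r))=k\}\dd\log F_x(r)\\
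&\le k\,\Pp(K\eps_+>1)\log\frac1{F_x(1/K)} .
\end{align*}
The logarithm is at most $CK^2$ by \eqref{eq:chi}. The output term satisfies the same bound. Since $\eps\le\eps_+$ and $G\le G_+$, averaging over the query completes the proof.
\end{proof}

\end{document}
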